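# Beyond Visual Range Blocking with Slow Interceptors: A Cooperative Optimality Condition and the Exact One-on-One Value

Claude

*Autonomous unpublished manuscript*

**Abstract.** An attacker approaches a stationary asset, and interceptors with positive firing ranges try to block it. All vehicles have simple motion in $\mathbb R^d$, $d\ge2$. The geometric solution by Cartesian ovals is known to give the Value when no interceptor is slower than the attacker. We extend it to any number of interceptors with arbitrary speeds, provided that the aimpoint can be reached safely in a straight line and has Lagrange multipliers satisfying one explicit inequality. For one interceptor the inequality is also necessary, and its constant cannot be raised for any team size. For one slower interceptor we determine the Value at every state, in closed form wherever the straight-line solution does not apply. Both sides are given $\varepsilon$-optimal strategies that use only observed positions.

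## I. Introduction

The aircraft that protect a valuable asset are not always faster than the aircraft that attack it. In a Beyond Visual Range (BVR) engagement, a long firing range can make up for a lack of speed. A planner therefore needs to know when tactics designed for fast interceptors remain valid for slow ones.

Problems of this kind are commonly treated with the dominance regions of Isaacs [1]. For faster defenders the method has been justified in [2]–[6]. Zhao and Ji [7] obtain the Value for any team whose members are at least as fast as the attacker, and Ivanov and Koshkin [8] attain it in discrete time for convex targets. The latter authors note that determining the winning positions remains open without the speed assumption.

A faster attacker may refuse the engagement and slide along the edge of a defender's range. Such arcs were found by Breakwell and Hagedorn [9], [10]. The closest work on slow defenders is that of Fu and Liu [11], [12]. They construct straight and curved trajectories by Isaacs' method for one and two defenders of a circular target, and test them in simulations and experiments. To our knowledge, these works give neither a closed-form Value verified on the whole state space nor a criterion for global optimality of the straight-line solution.

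We consider the attack stage of the BVR game of Garcia, Casbeer, Tran, and Pachter [13]. Their cooperative blocking theorem concerns two identical faster interceptors in the plane. We replace its speed assumption by an inequality that holds automatically for fast teams and also admits slow and mixed teams (Theorem 1). We solve the game with one slow interceptor completely (Theorem 2), and show that the constant in the inequality is best possible (Theorem 3). The main tool is a linear change of variables that turns the moving firing zone into a fixed obstacle. For teams of two or more that include a slow interceptor, we do not determine the Value outside the hypotheses of Theorem 1.

Section II states the game. Section III treats cooperative blocking, and Section IV treats one slow interceptor. Examples and conclusions are in Sections V and VI, and the proofs are in the appendices.

## II. The BVR Conflict with Arbitrary Speeds

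The asset is at the origin of $\mathbb R^d$, $d\ge 2$. The attacker $B$ (Blue) and the interceptors $R_1,\dots,R_N$ (Red) choose measurable velocities with
$$|\dot B|\le1,\qquad |\dot R_i|\le\beta_i,\qquad \beta_i>0. \tag{1}$$
Interceptor $i$ has range $\rho_i>0$, and initially $|B-R_i|>\rho_i$. Blue is blocked at the first time $t_f\le\infty$ at which $|B-R_i|\le\rho_i$ for some $i$. Since a fast attacker need never be blocked, we use the closest approach as the payoff, as in [7], [8]:
$$J=\inf_{0\le t<t_f}|B(t)|. \tag{2}$$

A *strategy* acts at sampling times $0=t_0<t_1<\cdots$, which must tend to infinity along every trajectory. At $t_j$ it uses the trajectory observed so far to choose $t_{j+1}$ and its own control on $[t_j,t_{j+1})$. Any two opposing strategies generate a unique play.

The game has *Value* $V$ if, for every $\varepsilon>0$, Blue has a strategy ensuring $J\le V+\varepsilon$ and Red has one ensuring $J\ge V-\varepsilon$, against every motion of the opponent. If Blue's range against the asset is $\rho_s$, then Blue can engage the asset when $V<\rho_s$, and Red can prevent this when $V>\rho_s$. The strategies constructed below fly at full speed, so the results also hold for the constant-speed model of [13].

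## III. The Cooperative Attack Stage

### A. Problem Formulation

For the initial positions, put
$$g_i(x)=|x-R_i|-\beta_i|x-B|-\rho_i,\qquad E=\{x: g_i(x)\ge0\text{ for all }i\}. \tag{3}$$
The surfaces $g_i=0$ are the Cartesian ovals. For an aimpoint $I\notin\{0,B\}$, let $A=\{i:g_i(I)=0\}$ and define, for $i\in A$,
$$T=|I-B|,\qquad u=\frac{I-B}{T},\qquad v_i=\frac{I-R_i}{|I-R_i|},\qquad n_i=\nabla g_i(I)=v_i-\beta_iu .$$
We call $I$ a *blocking point* if there are multipliers $\lambda_i\ge0$ such that
$$g_i(B+tu)>0\quad(0\le t<T,\ 1\le i\le N),\qquad I=\sum_{i\in A}\lambda_in_i . \tag{4}$$

The first condition says that the straight flight to $I$ is safe. It implies $u\cdot v_i\le\beta_i$ for $i\in A$. For a slow interceptor in $A$ the two are equivalent, because $g_i$ is convex and nowhere locally constant along the ray. The second condition is the first-order condition for minimizing $|x|$ on $E$. In the plane, candidates for $I$ are the intersections of two ovals and the stationary points of $|x|$ on one oval, as in [13].

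### B. Cooperative Blocking at Arbitrary Speeds

Define
$$\kappa_i=\frac{1-\beta_i^2}{\rho_i}\quad\text{if }\beta_i<1,\qquad \kappa_i=\frac{1-\beta_i^2}{\beta_iT}\quad\text{if }\beta_i\ge1. \tag{5}$$

**Theorem 1 (Cooperative blocking).** *Let the speeds $\beta_i>0$ and ranges $\rho_i>0$ be arbitrary. Suppose that $I$ is a blocking point with*
$$\Lambda:=\sum_{i\in A}\lambda_i\kappa_i\le1. \tag{6}$$
*Then the game has Value $V=|I|$. The constant heading $u$ ensures $J\le|I|$, and against it the constant headings $v_i$, $i\in A$, block Blue simultaneously at $I$. Red has $\varepsilon$-optimal strategies in which, after time $0$, each interceptor observes only itself and Blue.*

*Proof.* See Appendix A.

Thus (6) turns a first-order condition into a guarantee against every maneuver of Blue, however long. Faster interceptors contribute nonpositive terms to $\Lambda$, so they can compensate for slow teammates.

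**Corollary 1.** *(a) If all $\beta_i\ge1$ and $0\notin E$, then a point of $E$ nearest to the asset is a blocking point with $\Lambda\le0$.*

*(b) Let two interceptors have common speed $\beta<1$ and range $\rho$. Let $I$ be a blocking point on both ovals, and let $\theta$ be the angle between $n_1$ and $n_2$. Then $V=|I|$ whenever $\lambda_1+\lambda_2\le\rho/(1-\beta^2)$, and in particular whenever*
$$|I|\le\frac{\rho\cos(\theta/2)}{\sqrt{1-\beta^2}}.$$

*Proof.* See Appendix A.

Part (a) recovers the known Value for fast teams [7], [8], [13]. Part (b) carries the cooperative solution of [13] to slow interceptors.

## IV. The Attack Stage with One Slow Interceptor

### A. Problem Formulation

Let $N=1$ and $0<\beta<1$, and drop the index. Set
$$M=\frac{\rho}{1-\beta^2},\qquad Z=\frac{R-B}{\rho},\qquad P=\frac{R-\beta^2B}{\beta\rho}. \tag{7}$$
Then $B=M(\beta P-Z)$ and $R=M(\beta P-\beta^2Z)$. Expanding the squares gives
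$$\rho^2\big(|\dot Z|^2-|\dot P|^2\big)=(1-\beta^2)\big(|\dot B|^2-|\dot R|^2/\beta^2\big). \tag{8}$$
A covector $\xi=(\xi_B,\xi_R)$ has new components $\xi_Z=-M(\xi_B+\beta^2\xi_R)$ and $\xi_P=M\beta(\xi_B+\xi_R)$. Hence
$$|\xi_Z|^2-|\xi_P|^2=M^2(1-\beta^2)\big(|\xi_B|^2-\beta^2|\xi_R|^2\big). \tag{9}$$

The Hamiltonian therefore has the same sign as in a game where Blue steers $Z$ and Red steers $P$ at equal speeds. In that game Blue must stay outside the fixed unit ball, which Red may enter. It is a relative of the Lady in the Lake game [14], [15], whose classical solution contains the function $q$ used below.

Write $z=|Z|$ and $p=|P|$. Let $\varphi\in[0,\pi]$ be the angle between $Z$ and $P$, with $\varphi=0$ if $P=0$. The state space is $X=\{z\ge1\}$. Let $S$ be the set of states of the form
$$\begin{gathered}B=I-Tu,\qquad R=I-(\rho+\beta T)v,\qquad I=\mu Mn,\qquad n=v-\beta u,\\ |u|=|v|=1,\qquad u\cdot v\le\beta,\qquad T\ge0,\qquad 0\le\mu\le1.\end{gathered} \tag{10}$$
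These are the one-on-one states covered by Theorem 1, together with their limits. By Lemma 1 below, when $z>1$ the only candidate for $I$ is the point of $E$ nearest to the asset.

### B. The Value at Every State

Let $q(x)=\sqrt{x^2-1}-\arccos(1/x)$ and $\alpha_0=\arccos\beta$. For $z\ge1$ and $z+p\ge2$ define
$$\Delta(z,p)=\begin{cases}q(z)-q(p),&z\le p,\\[3pt] \arccos\dfrac{z^2+p^2-\frac14(z^2-p^2)^2}{2zp},&p<z<p+2,\\[6pt] \pi,&z\ge p+2.\end{cases} \tag{11}$$
Also define
$$H(\Theta)=\begin{cases}\max\{0,\ \sqrt{1-\beta^2}+\beta(\Theta-\alpha_0)\},&\Theta\le\alpha_0,\\ \sqrt{1-2\beta\cos\Theta+\beta^2},&\alpha_0\le\Theta\le\pi,\\ 1+\beta,&\Theta\ge\pi.\end{cases} \tag{12}$$
The function $H$ is nondecreasing and $\beta$-Lipschitz. It is $C^1$ where it is positive, and $H'>0$ where $0<H<1+\beta$.

**Theorem 2.** *Let $N=1$ and $0<\beta<1$. Every state outside $S$ has $z+p>2$. At every initial state the game has Value $V=MW$, where*
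$$W=\begin{cases}|I|/M&\text{on }S,\\ H\big(\varphi+\Delta(z,p)\big)&\text{on }X\setminus S.\end{cases} \tag{13}$$
*In particular, the largest Value over all initial states is $\rho/(1-\beta)$.*

*Proof.* See Appendix B, where both strategies are constructed.

### C. Limits of the Straight-Line Solution

**Theorem 3.** *(a) Let $N=1$ and $\beta<1$, and let $I$ be a blocking point. Then $V=|I|$ if $\Lambda\le1$, and $V<|I|$ if $\Lambda>1$.*

*(b) Let $N\ge1$ and $\Lambda_0>1$. There are $N$ slow interceptors, not necessarily identical, and a blocking point with $N$ positive multipliers and $\Lambda<\Lambda_0$, such that Blue can ensure $J\le r$ for some $r<|I|$.*

*Proof.* See Appendix B.

Part (b) concerns the constant in (6). It does not say that (6) is necessary for every team.

## V. Examples

Take the configuration of [13], in the coordinates used there:
$$B=(-6,8),\qquad R_1=(15,14),\qquad R_2=(16,6.5),$$
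with the asset at $(15.5,10)$, $\rho=5$, and $\rho_s=7$. Lower the speed ratio from $1.25$ to $0.6$. The ovals meet at $I\approx(4.76,8.82)$, where $u\cdot v_i<0$, $\lambda_1\approx3.48$, and $\lambda_2\approx3.51$. Since $\kappa_i=0.128$, we have $\Lambda\approx0.90$. Theorem 1 gives $V\approx10.80>\rho_s$, so the asset is still protected.

Next take one interceptor with $\beta=1/2$ and $\rho=3$, with the asset at the origin, $B=(8,2)$, and $R=(2,2)$. The oval construction predicts a distance of about $5.89$, but $\Lambda\approx1.44$ and the state is outside $S$. Here $M=4$, $z=2$, $p=1$, $\varphi=\pi/2$, and $\cos\Delta=11/16$. Theorem 2 gives
$$V=\sqrt{20+3\sqrt{15}}\approx5.62 .$$

## VI. Conclusion

Straight-line blocking gives the Value for teams of any size and any speeds whenever a blocking point satisfies (6). For one slow interceptor this condition is exact, and (13) gives the Value everywhere. For larger teams with slow members, the cases where there is no blocking point or where (6) fails remain open.

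## Appendix A. Proofs for Cooperative Blocking

**Proof of Theorem 1.** We use Theorem 2, whose proof does not depend on this appendix.

If Blue holds the heading $u$, then (4) shows that it cannot be blocked before time $T$. Hence $J\le|I|$. An interceptor $i\in A$ that holds the heading $v_i$ is at distance $\rho_i$ from $I$ at time $T$.

For the lower bound we use a covering; covering arguments for slow pursuers also appear in [7]. For $i\in A$ define the open set
$$O_i=\{x:\ 2n_i\cdot(x-I)+\kappa_i|x-I|^2<0\}.$$
If $x=I+y$ lies in none of these sets, then (4) and (6) give
$$|x|^2-|I|^2=2I\cdot y+|y|^2\ge(1-\Lambda)|y|^2\ge0 .$$
So the ball $|x|\le|I|-\varepsilon$ is covered by the $O_i$, and is therefore a union of compact sets $C_i\subset O_i$. It suffices to show that interceptor $i$ alone can keep Blue out of $C_i$ until Blue is blocked. We drop the index.

*Case $\beta<1$.* The set $O$ is the ball with center $I-Mn$ and radius $M|n|$. If this center is taken as the asset, the state has the form (10) with $\mu=1$. By Theorem 2 the Value of that game is $M|n|$. Thus Blue can be kept out of $C$.

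*Case $\beta\ge1$.* Let $B_0=B(0)$ and $Y^*=I-\beta Tv$. For $y=x-I$,
$$|x-Y^*|^2-\beta^2|x-B_0|^2=\beta T\,(2n\cdot y+\kappa|y|^2).$$
So $O=\{|x-Y^*|<\beta|x-B_0|\}$ is the exterior of the tangent Apollonius region of [8, Lemma 3.4]. We apply parallel pursuit [16] with a delay $h\in(0,\rho)$. Put
$$Y(t)=R(t)+(\rho-h)v,\qquad \tilde B(t)=B(\max\{t-h,0\}),$$
and write $B_0-Y(0)=Le$ with $L>0$ and $|e|=1$. Let $b$ be the velocity of $\tilde B$. The interceptor uses the velocity $b+\omega e$, where $\omega\ge0$ is the larger root of $|b+\omega e|=\beta$. Then
$$\tilde B-Y=\Big(L-\int_0^t\omega\Big)e .$$
If $\tilde B=Y$, then $|B-R|\le\rho$. Hence $\int_0^t\omega<L$ before blocking.

The pair $(b,\omega)$ lies in the closed convex cone
$$\{|(\beta^2-1)b-\omega e|\le\beta\omega\}\quad(\beta>1),\qquad \{\omega\ge\max(0,-2b\cdot e)\}\quad(\beta=1).$$
For $\omega>0$, membership in this cone is equivalent to $|b+\omega e|\ge\beta|b|$. The cone also contains $(0,1)$, so by integration it contains $(\tilde B-B_0,L)$. This means that $|\tilde B-Y(0)|\ge\beta|\tilde B-B_0|$. Since $|B-\tilde B|\le h$ and $|Y(0)-Y^*|=h$,
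$$|B-Y^*|-\beta|B-B_0|\ge-(2+\beta)h .$$
For small $h$ this excludes the compact set $C$. $\square$

**Proof of Corollary 1.** (a) Let $I$ be a nearest point of $E$. It differs from $B$, which is interior to $E$. Each function $g_i(B+tu)$ is nonincreasing in $t$. At a zero, its derivative could vanish only if $\beta_i=1$ and $R_i=B-\rho_iu$, which is excluded. This gives the first condition in (4), and also $n_i\cdot u<0$ for all $i\in A$. The latter is the Mangasarian–Fromovitz constraint qualification, so multipliers exist. Finally, all $\kappa_i\le0$.

(b) The first condition is (6). Since $u\cdot v_i\le\beta$, we have $|n_i|^2\ge1-\beta^2$. Projecting $I=\lambda_1n_1+\lambda_2n_2$ on the bisector of the two normals gives
$$|I|\ge(\lambda_1+\lambda_2)\sqrt{1-\beta^2}\,\cos(\theta/2),$$
so the second condition implies the first. $\square$

## Appendix B. Proofs for One Slow Interceptor

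States are denoted by $\mathbf x$, and $\Theta=\varphi+\Delta$. For parameters as in (10), define the unit vectors
$$e_Z=(\beta v-u)/|n|,\qquad e_P=n/|n| .$$

**Lemma 1.** *At a state (10) with $T>0$, the point $I$ is the unique point of $E$ nearest to the origin. If also $\mu>0$, then $D=\operatorname{dist}(0,E)/M$ is differentiable at this state, with*
$$\nabla_ZD=-\beta e_Z,\qquad\nabla_PD=\beta e_P. \tag{14}$$

*Proof.* Let $x=I+y\in E$ with $y\ne0$, and put $t=|x-B|\ge T+u\cdot y$. Expansion gives
$$0\le|x-R|^2-(\rho+\beta t)^2=(\rho+\beta T)\Big(2n\cdot y+\frac{|y|^2}{M}\Big)-\frac{\beta T|y|^2}{M}-2\beta\rho\,(t-T-u\cdot y).$$
Hence $2n\cdot y+|y|^2/M>0$, and
$$|x|^2-|I|^2=\mu M\big(2n\cdot y+|y|^2/M\big)+(1-\mu)|y|^2>0 .$$

If $\mu>0$, then $\nabla g(I)=n$ points radially outward. Near $I$, the oval is therefore a radial graph that depends smoothly on the state. By uniqueness, nearest points for nearby states are close to $I$. The envelope theorem for a unique minimizer gives
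$$\nabla_{(B,R)}(MD)=-\nabla_{(B,R)}g/|n|=(-\beta u,v)/|n|,$$
which is (14). $\square$

**Planar form of $S$.** Identify a plane containing $u$ and $v$ with $\mathbb C$, so that $v=-1$ and $u=-e^{\mathrm i\alpha}$ with $\alpha\in[\alpha_0,\pi]$. Then $|n|=H(\alpha)$. Put
$$\zeta=k+\mathrm i\ell=\frac{\beta-e^{-\mathrm i\alpha}}{|n|},\qquad \tau=\frac{T|n|}{\rho},\qquad\sigma=\tau+\frac{(1-\mu)|n|}{\beta}.$$
We have $|\zeta|=1$, $k,\ell\ge0$, $e_Z=-\bar\zeta$, and $e_P=e^{\mathrm i\alpha}\zeta$. Substituting (10) in (7) gives
$$Z=1+\tau\bar\zeta,\qquad P=e^{\mathrm i\alpha}(1-\sigma\zeta),\qquad \operatorname{Im}(P\bar Z)=\ell\Big(\mu|n|+\frac{(1-\beta^2)\tau\sigma}{|n|}\Big)\ge0. \tag{15}$$
Thus $P\bar Z=zp\,e^{\mathrm i\varphi}$. Also $z\ge\max\{1,\tau\}$, and $z=1$ exactly when $T=0$. When $0<\varphi<\pi$, formula (14) reads
$$(D_z,D_p,D_\varphi)=\beta\Big(\frac{k+\tau}{z},\ \frac{k-\sigma}{p},\ \ell\Big). \tag{16}$$

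**Derivatives of $\Delta$.** Suppose that $p\le z<p+2$ and $z+p>2$. Define $\tau>0$ and a unit complex number $\zeta=k+\mathrm i\ell$, with $\ell>0$, by
$$\tau^2=\frac{z^2+p^2}{2}-1,\qquad k=\frac{z^2-p^2}{4\tau}.$$
This is possible because $16\tau^2(1-k^2)=((z+p)^2-4)(4-(z-p)^2)>0$. From (11),
$$z=|1+\tau\zeta|,\qquad p=|1-\tau\zeta|,\qquad zp\,e^{-\mathrm i\Delta}=1-\tau^2\zeta^2. \tag{17}$$
Differentiation gives
$$\Delta_z=\frac{k+\tau}{\ell z},\qquad\Delta_p=\frac{k-\tau}{\ell p}. \tag{18}$$
At $z=p$ these equal $q'(z)$ and $-q'(p)$, since $q'(x)=\sqrt{1-x^{-2}}$. Hence $\Delta$ is $C^1$ on $\{z>1,\ z+p>2,\ z<p+2\}$, and on this set
$$\Delta_z>0,\qquad \Delta_z^2+z^{-2}=\Delta_p^2+p^{-2}. \tag{19}$$
Indeed, both sides of the equation equal $\ell^{-2}$ when $z\ge p$, and equal $1$ when $z\le p$.

Call a state (10) an *edge state* if $\mu=1$, or $\alpha=\alpha_0$, or $\mu=0$.

**Lemma 2.** *At an edge state, $z+p\ge2$ and $H(\Theta)=\mu|n|$. If also $T>0$ and $0<\mu|n|<1+\beta$, then $H(\Theta)$ is $C^1$ near the state, and its gradient there is (14).*

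*Proof.* *Case $\mu=1$.* Here $\sigma=\tau$, so $z+p=|1+\tau\zeta|+|1-\tau\zeta|\ge2$.

If $\alpha=\pi$, then $Z=1+\tau$ and $P=\tau-1$. Either $z=p+2$, or $\varphi=\pi$ and $z\ge p$. In both cases $H(\Theta)=1+\beta=|n|$. If $\tau=0$, then $z=p=1$ and $\Theta=\alpha$.

Otherwise $\ell,\tau>0$, and (17) holds with the same $\tau$ and $\zeta$. By (15), $\varphi=\alpha-\Delta\in(0,\pi)$, so again $\Theta=\alpha$. Since $H'(\alpha)=\beta\ell$, formula (18) yields the gradient (16).

*Case $\alpha=\alpha_0$.* Here $\zeta=\mathrm i$, so $z=\sqrt{1+\tau^2}\le p=\sqrt{1+\sigma^2}$. By (15),
$$\varphi=\alpha_0+\arctan\tau-\arctan\sigma .$$
Also $q(z)=\tau-\arctan\tau$ and $q(p)=\sigma-\arctan\sigma$. Thus $\Theta=\alpha_0+\tau-\sigma$, and $H(\Theta)=\mu|n|$. If $\mu,\tau>0$, then $0<\varphi<\pi$ and the gradient is $\beta(\tau/z,-\sigma/p,1)$, which is (16).

*Case $\mu=0$.* Fix $\alpha$ and vary $\tau$. Then $Z=1-\tau e_Z$ and $P=\beta^{-1}-\tau e_P$. Both points recede from the origin at unit speed, along lines at distance $\ell$ from it. Since $-\operatorname{Re}e_P=(1-\beta\cos\alpha)/|n|\ge k$, we have $p>z$. Moreover, $d\varphi/d\tau=\ell/z^2-\ell/p^2$. Therefore $d\Theta/d\tau=G(z)-G(p)$, where
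$$G(x)=\frac{\ell}{x^2}+\sqrt{1-\frac1{x^2}}\sqrt{1-\frac{\ell^2}{x^2}}=\cos\Big(\arcsin\frac1x-\arcsin\frac\ell x\Big).$$
The function $G$ is nondecreasing. So $\Theta$ is at most its value at $\tau=0$, which is $-q(1/\beta)=\alpha_0-\sqrt{1-\beta^2}/\beta$. Hence $H(\Theta)=0$. $\square$

**Lemma 3.** *Every state of $X$ with $z+p\le2$ is in $S$. The function $W$ is well defined and continuous on $X$. For bounded $z$, it vanishes when $p$ is large.*

*Let $\Omega=\{z>1,\ 0<W<1+\beta\}$ and $\Sigma=\Omega\cap\{\varphi=\pi,\ p>z\}$. Then $\Sigma\cap S=\emptyset$, and $W$ is $C^1$ on $\Omega\setminus\Sigma$, with*
$$|\nabla_ZW|=|\nabla_PW|>0,\qquad Z\cdot\nabla_ZW\ge0. \tag{20}$$

*Proof.* *The boundary of $S$.* The parameters in (10) are bounded on bounded sets of states. Hence $S$ and the set of edge states are closed. The state determines $I$: by Lemma 1 if $T>0$, and because $I=B$ if $T=0$. When $T>0$, it determines all the parameters. By compactness, $W$ is continuous on $S$, and the parameters are continuous on $S\cap\{z>1\}$.

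The parameters with $T>0$, $0<\mu<1$, and $u\cdot v<\beta$ form a manifold of dimension $2d$, which (10) maps injectively into $\mathbb R^{2d}$. By invariance of domain, its image is open. So every boundary point of $S$ with $z>1$ is an edge state.

A boundary point of $S$ relative to $X$ with $z=1$ is approached, within $\{z>1\}$, both from $S$ and from its complement. It has arbitrarily small neighborhoods whose intersection with $\{z>1\}$ is connected. It is therefore a limit of edge states, and is itself an edge state.

*Two families of states in $S$.* For $\alpha=\pi$, formula (15) gives $Z=1+\tau$ and $P=\sigma-1$, where $0\le\sigma-\tau\le1+1/\beta$. Taking $\sigma=1$ and $\tau$ small shows that $S$ meets the connected set $\{z>1,\ z+p<2\}$. By Lemma 2 this set contains no edge state. So it lies in $S$, and so does its closure. The same parameters show that
$$\varphi=0\ \text{ and }\ -2\le p-z\le1/\beta-1\quad\Longrightarrow\quad\mathbf x\in S. \tag{21}$$
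The upper endpoint in (21) has $\mu=0$. By Lemma 2 and monotonicity in $p$, it follows that $H(\Theta)=0$ when $\varphi=0$ and $p-z\ge1/\beta-1$.

*Continuity.* The two expressions in (13) agree on the boundary of $S$. The second is continuous on its domain, except possibly at $(z,p)=(2,0)$, where $W=1+\beta$. Consider a nearby state outside $S$. If $z\ge p+2$, then $W=1+\beta$. Otherwise (21) shows that decreasing $\varphi$ leads to an edge state. The value of $W$ lies between its value at that edge state and $1+\beta$. Continuity on $S$ now gives continuity at $(2,0)$.

For bounded $z$, the states of $S$ are bounded, and $\Theta\to-\infty$ as $p\to\infty$. Thus $W=0$ for large $p$.

*Smoothness.* By (15), a state of $S$ with $z>1$ and $\varphi=\pi$ has $\ell=0$ and $p\le1$. Hence $\Sigma\cap S=\emptyset$.

On $\Omega\setminus(S\cup\Sigma)$, the facts above give $z+p>2$, $z<p+2$, and $0<\varphi<\pi$. There $W$ is $C^1$, and (19) gives (20). On $S\cap\Omega$, the gradient (14) is continuous and satisfies (20), since $-Z\cdot e_Z=k+\tau$. By Lemmas 1 and 2, the two expressions have the same value and gradient on the common boundary. $\square$

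**Behavior at $\Sigma$.** Let $\hat Z=Z/z$ and $\hat P=P/p$. Then
$$\varphi=\min_{|c|\le1}\Big[\pi-2\arcsin\frac{c\cdot(\hat Z+\hat P)}2\Big].$$
Near a point of $\Sigma$, the function $W=H(\varphi+q(z)-q(p))$ is therefore the minimum of a compact family of $C^1$ functions with jointly continuous gradients. On $\Sigma$ they all attain the minimum. With $c_\perp$ the component of $c$ orthogonal to $Z$, their gradients are
$$\gamma=(\gamma_Z,\gamma_P)=H'(\Theta)\Big(q'(z)\hat Z-\frac{c_\perp}z,\ -q'(p)\hat P-\frac{c_\perp}p\Big). \tag{22}$$
These form a compact convex set that does not contain $0$, and
$$|\gamma_P|^2-|\gamma_Z|^2=H'(\Theta)^2(1-|c_\perp|^2)(z^{-2}-p^{-2})\ge0. \tag{23}$$
When $|c_\perp|=1$, the covector $\gamma$ has the properties in (20).

**Lemma 4.** *On $X$ we have $W\le|Z-\beta P|=|B|/M$, with equality on $S\cap\{z=1\}$.*

*Proof.* On $S$, use Lemma 1 and $B\in E$ if $T>0$, and use $I=B$ if $T=0$. Outside $S$ there are four cases.

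1. *$z\ge p+2$.* Then $|Z-\beta P|\ge2>1+\beta$.

2. *$p\le z<p+2$.* Decreasing $\varphi$ if necessary, assume that $\Theta\le\pi$. This preserves $H(\Theta)$ and does not increase $|Z-\beta P|$. By (17) we may take $Z=1+\tau\bar\zeta$ and $P=e^{\mathrm i\Theta}(1-\tau\zeta)$. Then
$$Z-\beta P=(1-\beta e^{\mathrm i\Theta})+\tau(\bar\zeta+\beta e^{\mathrm i\Theta}\zeta).$$
The two brackets have inner product $(1-\beta^2)k\ge0$. So $|Z-\beta P|\ge|1-\beta e^{\mathrm i\Theta}|$. This last function is $\beta$-Lipschitz and equals $H$ on $[\alpha_0,\pi]$, so it is at least $H(\Theta)$.

3. *$p>z$ and $\Theta\ge\alpha_0$.* Here $\varphi\ge\Theta$ and $\beta p/z\ge\beta\ge\cos\Theta$. Hence
$$|Z-\beta P|\ge z\,|1-(\beta p/z)e^{\mathrm i\Theta}|\ge|1-\beta e^{\mathrm i\Theta}|=H(\Theta).$$

4. *$p>z$ and $\Theta<\alpha_0$.* Here $H(\Theta)=\beta\max\{0,\Theta+q(1/\beta)\}\le\sqrt{1-\beta^2}$. Put $Q=Z/\beta$. If the segment $PQ$ meets the open unit ball, then
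$$|P-Q|\ge\sqrt{|Q|^2-1}\ge\sqrt{1-\beta^2}/\beta .$$
Otherwise, $x\mapsto\angle(x,Z)-q(|x|)$ is $1$-Lipschitz along the segment, because $|x|^{-2}+q'(|x|)^2=1$. Then
$$|P-Q|\ge\varphi-q(p)+q(z/\beta)\ge\Theta+q(1/\beta),$$
since $q(z/\beta)-q(z)$ is nondecreasing in $z$. In either event $\beta|P-Q|\ge H(\Theta)$. $\square$

**Proof of Theorem 2.** Let $W_0$ and $z_0>1$ be the initial values of $W$ and $z$. Fix $\varepsilon>0$.

*Red's strategy.* We use extremal aiming [17], in the proximal form of [18]. We may assume that $MW_0>\varepsilon$. Let primes denote quantities computed with a smaller range $\rho'<\rho$. By continuity, we can choose $\rho'$ and $r$ with
$$0<r<W'(\mathbf x_0),\qquad M'r>MW_0-\varepsilon .$$
The closed set $K=\{z'\ge1,\ W'\ge r\}$ contains $\mathbf x_0$. By Lemma 4, $|B|\ge M'r$ on $K$.

Measure distances between states in the coordinates $(B,R)$. Let $\mathbf y$ be a point of $K$ nearest to a state $\mathbf x$, and put $\xi=\mathbf x-\mathbf y$. We claim that
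$$z'(\mathbf y)>1\quad\Longrightarrow\quad|\xi_B|\le\beta|\xi_R|. \tag{24}$$
If $W'(\mathbf y)>r$, then $\xi=0$. Otherwise $\mathbf y\in\Omega'$, and $\xi\cdot\mathbf d\le0$ for every direction $\mathbf d$ in which $W'$ has positive derivative at $\mathbf y$. By convex separation, $-\xi$ is a nonnegative multiple of the gradient or, on $\Sigma'$, of one of the covectors (22). So $|\xi_Z|\le|\xi_P|$ by (20) or (23), and (9) proves the claim.

Choose $0<\eta<\min\{\varepsilon,(\rho-\rho')/2\}$, and steps $h_j>0$ with $\sum h_j=\infty$ and $2\sum h_j^2\le\eta^2$. At time $t_j$, Red computes $\xi$ and holds the velocity $-\beta\xi_R/|\xi_R|$ for time $h_j$. Any heading may be used if $\xi_R=0$.

If $|\xi|\le\eta$ and Blue has not been blocked, then $z'(\mathbf y)>1$. By (24), $\xi\cdot(\mathbf x(t)-\mathbf x(t_j))\le0$ throughout the step. Hence
$$\operatorname{dist}(\mathbf x(t),K)^2\le\operatorname{dist}(\mathbf x(t_j),K)^2+2h_j^2 .$$
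By induction the distance stays at most $\eta$ until $t_f$. Therefore $J\ge MW_0-2\varepsilon$.

*Blue's strategy, first phase.* If $W_0=1+\beta$, let $f=0$. Otherwise choose
$$W_0<r_1<r_2<\min\{W_0+\varepsilon,\,1+\beta\},$$
and a nondecreasing $C^1$ function $f$ that equals $0$ below $r_1$ and $1$ above $r_2$. Put
$$U=f(W)+\frac{z}{2z_0}.$$
Initially $U=1/2$. The inequality $U\le1/2$ implies $z\le z_0$ and $W\le W_0+\varepsilon$.

Fix a small $\delta\in(0,z_0-1)$. On the set $1+\delta\le z\le z_0$ define
$$\xi=f'(W)\gamma+\frac{\nabla z}{2z_0}.$$
Here $\gamma=\nabla W$ on $\Omega\setminus\Sigma$, $\gamma$ is (22) with $|c_\perp|=1$ on $\Sigma$, and $\gamma=0$ outside $\Omega$.

By Lemma 3, the states with $r_1\le W\le r_2$ and $1+\delta/2\le z\le z_0+1$ form a compact subset of $\Omega$. Where $W\notin[r_1,r_2]$, the function $f(W)$ is locally constant. Together with the representation of $W$ as a minimum near $\Sigma$, this shows that $\xi$ is bounded and that
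$$U(\mathbf x+\mathbf d)\le U(\mathbf x)+\xi\cdot\mathbf d+o(|\mathbf d|)$$
uniformly in $\mathbf x$.

By (20), $|\xi_Z|^2-|\xi_P|^2\ge1/(4z_0^2)$. By (9) and boundedness, $|\xi_B|-\beta|\xi_R|\ge c_0$ for some constant $c_0>0$. Blue holds the heading $-\xi_B/|\xi_B|$ for steps of a small fixed length $h$. Each step lowers $U$ by at least $c_0h/2$. Since $U\ge0$, within a bounded time there is a sampling time $t^*$ with
$$z<1+\delta,\qquad W\le W_0+\varepsilon .$$
For small $h$, we have $z>1+\delta/2$ up to that time.

*Blue's strategy, second phase.* Put $\rho^*=|B(t^*)-R(t^*)|$. Blue now plays against the delayed interceptor
$$\tilde R(t)=R(\max\{t-h,t^*\}),$$
where $h<\delta\rho/4$. The motion of $\tilde R$ during each step is known at the start of that step. Blue will keep $|B-\tilde R|\ge\rho^*$, which implies $|B-R|\ge\rho+\delta\rho/4$.

From now on compute $Z$, $P$, and $W$ with $\tilde R$ and $\rho^*$, and let $M^*=\rho^*/(1-\beta^2)\le(1+\delta)M$. The new coordinates at $t^*$ are the old ones divided by $z(t^*)$, so now $z=1$. Since $W$ is continuous and vanishes for large $p$, we have $W\le W_0+2\varepsilon$ if $\delta$ is small.

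Let $e$ be the unit tangent to the unit sphere at $Z$ that points toward $P$. Blue uses
$$\dot B=\dot{\tilde R}-\omega e,$$
with $\omega\in[1-\beta,1+\beta]$ chosen so that $|\dot B|=1$. Then $\dot Z=\omega e/\rho^*$, so $z$ remains $1$. By (8), $|\dot P|\le|\dot Z|$.

Blue continues until the state is in $S$, or $p\le1+\delta$, or $\varphi=0$. Before that time $W=H(\varphi-q(p))$, and
$$\frac d{dt}\big(\varphi-q(p)\big)\le-|\dot Z|+|\dot P|\le0,\qquad \dot\varphi\le-|\dot Z|\Big(1-\frac1p\Big).$$
If initially $\varphi=\pi$, Blue first moves $Z$ briefly along any great circle. The triangle inequality on the sphere gives the same estimates in integrated form. Thus $W$ does not exceed its starting value, and the phase ends within a bounded time. There are three possibilities at its end.

1. The state is in $S$. Then $|B|=M^*W$ by Lemma 4.
2. The state is outside $S$ and $p\le1+\delta$. Then it is within $\delta$ of a state with $z=p=1$, which lies in $S$. So $|B|\le M^*(W+\varepsilon)$ for small $\delta$.
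3. The state is outside $S$ and $\varphi=0$. Then $\beta p>1$ by (21). Since $B=M^*(\beta p-1)Z$ and $\tilde R=B+\rho^*Z$, Blue lies between the asset and $\tilde R$. It flies straight to the asset, and its distance from $\tilde R$ stays at least $\rho^*$.

In all cases $J\le(1+\delta)M(W_0+3\varepsilon)$. This bound is achieved within a bounded time, with $|B-R|-\rho$ bounded away from zero.

Letting $\varepsilon$ and $\delta$ tend to zero proves that $V=MW_0$. The maximum of $MW$ is $M(1+\beta)=\rho/(1-\beta)$. $\square$

**Proof of Theorem 3.** (a) The case $\Lambda\le1$ is Theorem 1. Otherwise the state has the form (10), except that $\mu=\Lambda>1$.

Consider the terminal state $(B,R)=(I,I-\rho v)$. We first show that it is not in $S$. The equation $|v-xI/|I||=\beta$ in the real unknown $x$ has roots with product $1-\beta^2$. The condition $u\cdot v\le\beta$ means $|n|^2\ge1-\beta^2$, so $|n|$ is the larger root. Thus $I$ and $v$ determine $n$ and $\mu$, and no representation with $\mu\le1$ exists.

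At this state $Z=1$ and $P=e^{\mathrm i\alpha}(1+s\zeta)$, where $s=(\mu-1)|n|/\beta>0$. Hence $p>1$ and $\Theta\le\varphi\le\alpha+\arctan s$. It follows that
$$W\le|n|+\beta\arctan s<|n|+\beta s=|I|/M .$$

Every other position $R$ that the interceptor can reach by time $T$ satisfies $|R-I|>\rho$. From such a state $(I,R)$, Blue can advance toward the asset for a short time. So $MW(I,R)<|I|$ by Theorem 2.

By compactness and continuity, there are $t<T$ and $\eta>0$ such that $MW\le|I|-\eta$ at every state reachable at time $t$ when Blue holds the heading $u$. Blue flies straight until $t$, which is safe by (4), and then uses the strategy of Theorem 2. Hence $V<|I|$.

(b) Start with a one-on-one state that has a blocking point with $1<\Lambda<\Lambda_0$. By part (a) and the proof of Theorem 2, there are $T^*$ and $0<\eta<\min\{T,|I|\}$ such that Blue can reach $|B|\le|I|-\eta$ by time $T^*$ while keeping $|B-R_1|\ge\rho_1+\eta$.

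Let $C$ be the closed ball of radius $\eta/8$ about $I$. If Blue touches $C$ first, it instead follows a shortest arc of $\partial C$ to the point nearest the asset. This takes time at most $\pi\eta/8$, during which $|B-R_1|$ falls by less than $\eta$. So Blue reaches $|B|\le|I|-\eta/8$ by time $T^*+\eta$ without entering the interior of $C$.

For $i\ge2$, choose unit vectors $v_i$ with $u\cdot v_i\le0$, and place $R_i=I-(\rho_i+\beta_iT)v_i$. Take $\rho_i$ and $\beta_i$ so small that
$$2\rho_i+\beta_i(T+T^*+\eta)<\eta/8 .$$
The first condition in (4) holds for these interceptors. Their firing zones stay in the interior of $C$ up to time $T^*+\eta$, so they cannot disturb Blue's strategy.

Finally, move the asset to $-\sum_{i\ge2}\lambda_in_i$, with all $\lambda_i>0$ sufficiently small, and take it as the new origin. Then $I$ is a blocking point with $N$ positive multipliers and $\Lambda<\Lambda_0$, and Blue's guarantee remains strictly below $|I|$. $\square$
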